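# THE LIMITS OF IID GENERATIVE ATTACKS ON GAUSSIAN SOURCES

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative model is usually trained once and then sampled independently. The optimal attacker in the authentication game of Mor et al. (2020) works differently: it coordinates all the observations it forges. How well can an attacker do by sampling from a model, if any model and any training procedure are allowed? We answer this for Gaussian sources with known covariance and a flat prior on the mean. With $m$ leaked, $n$ test and $k$ registration observations in dimension $d$, we give an explicit formula for the game value, with an additive error that vanishes as $\max(m,n,d)\to\infty$, uniformly in $k$. For $k\geqslant n$ and $m\to\infty$, the threshold for authentication is $n\asymp\max(\sqrt m,m/\sqrt d)$, whereas an unrestricted attacker is undetectable for all $n\leqslant m$. In the critical regime the maximum likelihood attack is asymptotically optimal on one side of an explicit curve. On the other side, every asymptotically optimal attacker of this kind emits near-duplicates with probability bounded away from zero.

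## 1 Introduction

Mor et al. (2020) model impersonation as a game with finite information. An attacker sees $m$ observations of a source and forges $n$ of them. An authenticator holding $k$ other observations must distinguish the forgery from a real sample. For Gaussian sources they solve this game exactly, and their optimal attacker forces the mean of the forgery to equal the leaked mean. They also analyze the maximum likelihood (ML) attacker, which fits a Gaussian and samples from it, and find that it is weaker.

This comparison leaves the cause of the weakness open. ML may simply fit the wrong model. Alternatively, the loss may be inherent in drawing independent samples. The distinction matters because GANs, VAEs and diffusion models ordinarily produce independent outputs once their weights are fixed. We therefore study all attackers that turn the leaked sample into a distribution $P$ and then draw IID observations from it. We place no restriction on $P$, on how it is chosen, or on computation.

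The obstacle for such attackers is geometric. To look real, two forged observations must have inner product about $-d/m$ when measured from the leaked mean. Independent draws from one distribution have nonnegative expected inner product. The attacker must therefore either tolerate a bias in all pairs, or balance the typical negative inner products by rare, very large ones. The first choice is visible in the sample mean, and the second as a repeated observation.

For Gaussian sources with known covariance and a flat prior, we show that this trade-off asymptotically determines the game. An optimal attack runs the attacker of Mor et al. to create a pool of $N\geqslant m$ observations, and samples the pool with replacement. The case $N=m$ is replay with replacement, and $N=\infty$ is ML. Our main result is the matching lower bound: no model improves on the best pool by more than $o(1)$. We also determine the best pool size in the critical regime, where it can lie strictly between the two extremes.

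## 2 Problem statement

**Notation.** A source is a distribution $\mathcal N(\theta,\Sigma)$ on $\mathbb R^d$ with known positive definite $\Sigma$. By whitening we take $\Sigma=I$. A bar denotes a sample mean. We write $\phi,\Phi$ for the standard normal density and distribution function, and $\Psi_d$ for the distribution function of $\chi^2_d$. Three variances appear throughout:

$$\nu=\frac1n+\frac1k,\qquad s=\frac1m+\frac1k,\qquad \sigma=\frac1m+\frac1n+\frac1k .$$

**The Authentication Game.** The mean $\theta$ is drawn from a known prior. The authenticator receives $A=(A_1,\dots,A_k)$ and the attacker receives $Y=(Y_1,\dots,Y_m)$, all IID from the source. With probability $1/2$ the test sample $X=(X_1,\dots,X_n)$ is a fresh sample of the source. Otherwise it is generated by the attacker $\mathcal G$ from $Y$. The authenticator $\mathcal D(A,X)$ accepts or rejects, and its payoff is the probability of being correct.

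**IID Attackers.** An attacker is *IID* if it chooses a probability measure $P$ on $\mathbb R^d$, using $Y$ and private randomness, and then draws $X_1,\dots,X_n$ independently from $P$. We denote this class by $\mathbb G_{\rm iid}$.

We interpret the flat prior as the limit of $\mathcal N(0,\tau I)$ as $\tau\to\infty$, taken before any other limit. With $V_\tau$ the payoff under this prior, the maximin and minimax values are

$$\liminf_{\tau\to\infty}\ \sup_{\mathcal D}\inf_{\mathcal G\in\mathbb G_{\rm iid}}V_\tau(\mathcal D,\mathcal G)\ \leqslant\ \limsup_{\tau\to\infty}\ \inf_{\mathcal G\in\mathbb G_{\rm iid}}\sup_{\mathcal D}V_\tau(\mathcal D,\mathcal G).\tag{2.1}$$

Every statement about the *game value* $V_{\rm iid}$ holds for both. For a fixed attacker let $V(\mathcal G)=\limsup_\tau\sup_{\mathcal D}V_\tau(\mathcal D,\mathcal G)$. A sequence of IID attackers is *asymptotically optimal* if $V(\mathcal G)-V_{\rm iid}\to0$.

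## 3 Related work

**Generative attacks:** The game and its unrestricted Gaussian solution are due to Mor et al. (2020). They compute the value against ML in their Theorem F.16, and use replay with replacement as an experimental baseline. Our pool attacker is built from their optimal attacker. The new ingredient is an authenticator that is optimal against the whole IID class.

**Sample amplification:** Axelrod et al. (2020; 2024) study a verifier that knows the source, and show that $m$ Gaussian observations can be extended to $m+\Theta(m/\sqrt d)$ dependent ones. They also consider a different restriction, that the output contain the input. In their problem the scale $m/\sqrt d$ governs the excess $n-m$. In ours it is one of two scales governing $n$ itself.

**Finite de Finetti theorems:** It is classical that conditionally IID variables cannot be negatively correlated. Diaconis & Freedman (1980) approximate finite exchangeable sequences by sampling with replacement, and show that the resulting birthday bound is sharp for general sequences. Han & Niles-Weed (2024) improve that bound for sequences observed through noise. Our question is of this type, but asks for the best approximating mixture in a specific high-dimensional experiment.

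**Birthday tests:** Arora & Zhang (2017) use near-duplicates to detect GANs with small support. Zhu et al. (2019) use the converse fact that $o(\sqrt N)$ draws cannot expose an empirical distribution on $N$ points. We identify a regime in which near-duplicates are necessary for optimality.

**Techniques:** Applying Turán-type theorems to IID random vectors is an idea of Katona (1969). We also use the clique theorem of Zykov (1949), the central limit theorem of Hall (1984), and the Poisson approximation method of Chen (1975).

## 4 Theoretical results

Sec. 4.1 gives the game value and the authentication threshold. Sec. 4.2 gives a nonasymptotic bound for very high dimension, and Sec. 4.3 treats the critical regime. All results concern the Gaussian model of Sec. 2. Complete proofs appear in the appendix.

### 4.1 Characterizing the optimal IID attack

For an integer $N\geqslant m$, the *pool attacker* $\mathcal G_N$ draws $W_1,\dots,W_N\overset{iid}\sim\mathcal N(0,I)$ and takes $P$ to be uniform on the points $\bar Y+W_j-\bar W$. The ML attacker $\mathcal G_\infty$ takes $P=\mathcal N(\bar Y,I)$. With $1/\infty=0$, define

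$$b_N=\prod_{j=0}^{n-1}\Big(1-\frac jN\Big),\qquad \sigma_N=\sigma-\frac1N,\qquad R_N=\min_{t\in[0,\infty]}\Big[1-\Psi_d\Big(\frac t\nu\Big)+b_N\Psi_d\Big(\frac t{\sigma_N}\Big)\Big].\tag{4.1}$$

We have $R_m=b_m$. For $N>m$ the minimum is attained at

$$t_N=\frac{\nu\sigma_N}{\sigma_N-\nu}\Big(d\log\frac{\sigma_N}\nu-2\log b_N\Big).$$

**Theorem 4.1.** *The pool attackers satisfy $V(\mathcal G_N)=1-R_N/2$. There is a sequence $\varepsilon_j\to0$ such that for all $m,n,k,d\geqslant1$,*

$$1-\frac12\sup_{m\leqslant N\leqslant\infty}R_N-\varepsilon_{\max(m,n,d)}\ \leqslant\ V_{\rm iid}\ \leqslant\ 1-\frac12\sup_{m\leqslant N\leqslant\infty}R_N.\tag{4.2}$$

The proof (see Sec. E) combines the two regimes below with a simpler argument for fixed $d$. It also locates the threshold.

**Corollary 4.2.** *Let $m\to\infty$, with $n,k,d$ varying arbitrarily, and put*

$$\Lambda=\frac1m\min\big\{n^2,\ \sqrt d\,\min(n,k)\big\}.$$

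*Then $V_{\rm iid}\to1/2$ if and only if $\Lambda\to0$, and $V_{\rm iid}\to1$ if and only if $\Lambda\to\infty$.*

For example, take $d=m$ and $n=k=\lceil m^{2/3}\rceil$. The unrestricted game has value exactly $1/2$, since the attacker can present $n$ distinct leaked observations. Yet one authenticator has accuracy tending to $1$ against all IID attackers.

### 4.2 Replay attacks: optimality in very high dimension

Sampling the leaked observations with replacement is equivalent to $\mathcal G_m$. With probability $b_m$ no observation repeats, and the forgery is perfect. In very high dimension no model does appreciably better.

**Theorem 4.3.** *There are absolute constants $c_1,c_2>0$ such that for all $m,n,k,d\geqslant 1$,*

$$1-\frac{b_m}2-c_1n^2e^{-c_2d/m^4}\ \leqslant\ V_{\rm iid}\ \leqslant\ 1-\frac{b_m}2 .$$

The proof (see Sec. C) joins two outputs of the model by an edge if their inner product is close to $-d/m$ and their squared norms are close to $d-d/m$. Gram matrices are positive semidefinite, so this graph has no clique of size $m+1$. A successful forgery must form a clique of size $n$, and Zykov's theorem bounds the probability of this by $b_m$.

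### 4.3 The critical case

The costs of repetition and of bias are comparable when

$$n\to\infty,\qquad \frac{n^2}{2m}\to\lambda,\qquad \frac{\sqrt{d/2}}{m\nu}\to\mu,\tag{4.3}$$

with $\lambda,\mu\in(0,\infty)$. Define

$$\lambda_c(\mu)=\frac{\mu\,\phi(\mu/2)}{\Phi(-\mu/2)},\qquad u(\alpha)=\frac{\alpha\lambda}{(1-\alpha)\mu}-\frac{(1-\alpha)\mu}2 .$$

If $\lambda\geqslant\lambda_c(\mu)$, let $\alpha^*=0$. Otherwise let $\alpha^*$ be the unique solution in $(0,1)$ of $\mu\,\phi(u(\alpha))=\lambda\,\Phi(u(\alpha))$. Write $u^*=u(\alpha^*)$.

**Theorem 4.4.** *Assume Eq. 4.3 with $\lambda,\mu\in(0,\infty)$.*

*(a) The pool attacker with $N=\lceil m/\alpha^*\rceil$, read as $N=\infty$ if $\alpha^*=0$, is asymptotically optimal, and*

$$V_{\rm iid}\to1-\frac12\Big[\Phi\big(-u^*-(1-\alpha^*)\mu\big)+e^{-\alpha^*\lambda}\Phi(u^*)\Big].\tag{4.4}$$

*(b) ML is asymptotically optimal if and only if $\lambda\geqslant\lambda_c(\mu)$. Replay with replacement is not asymptotically optimal.*

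*(c) Suppose $\lambda<\lambda_c(\mu)$ and fix $\epsilon>0$. For every asymptotically optimal sequence of IID attackers, the forged sample satisfies*

$$\liminf_{\tau\to\infty}\ \Pr\Big[\min_{i\ne j}\|X_i-X_j\|^2\leqslant\epsilon d\Big]\ \geqslant\ 1-e^{-\alpha^*\lambda}-o(1).$$

In a real sample in this regime, all squared distances are $(2+o(1))d$ with high probability. Part (c) thus says that an optimal attacker must sometimes produce an obvious forgery, in order to make its other forgeries more convincing.

The proof (see Sec. D) uses an authenticator that checks the Gram matrix of the centered sample and then thresholds $\|\bar X-\bar A\|$. For a model that passes the checks with nonvanishing probability, we separate the rare large inner products from the others. The former act as a Poisson number of collisions, with some mean $x$. The latter produce an asymptotically independent Gaussian statistic. Positive semidefiniteness implies that collisions can lower the mean of this statistic by at most $\mu x/\lambda$, with equality only for near-duplicates. This reduces the game to one in which each player chooses a single number.

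## 5 Implications for attacker networks

The network of Mor et al. centers its latent vectors across the forged sample before decoding them. If this step is removed, the network becomes an IID attacker. For Gaussian sources, Theorem 4.1 then limits its performance regardless of its capacity or training objective. The example after Corollary 4.2 shows that the gap between IID and unrestricted attacks can be as large as possible.

Table 1 illustrates the critical regime. Its entries are evaluations of the limiting formulas, not experimental results.

Table 1: Limiting accuracy of the best authenticator for $\lambda=1$, $\mu=2$, where $\alpha^*\approx0.64$.

| Attacker | Accuracy |
|---|---|
| Maximum likelihood | 0.841 |
| Replay with replacement | 0.816 |
| Best IID attacker (pool with $N\approx1.57m$) | 0.762 |
| Best unrestricted attacker | 0.500 |

These guarantees apply only to the IID class. An attacker that remembers its earlier outputs can sample a pool without replacement, and must be analyzed in the unrestricted game.

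## 6 Conclusions

For Gaussian sources with known covariance and a flat prior, we determined asymptotically how far the ML attack can be improved by changing the model while retaining independent sampling. A one-parameter family containing ML and replay with replacement is enough. Our proof does not give a rate for the error in Theorem 4.1 outside the range of Theorem 4.3. Finding that rate remains open, as does the case of unknown covariance.

## A Introduction to the appendix

Sec. B evaluates the pool attackers and removes the prior from the lower bound problem. Sec. C proves Theorem 4.3, and Sec. D proves Theorem 4.4. Sec. E assembles Theorem 4.1 and Corollary 4.2. In asymptotic arguments, all parameters and distributions depend on a suppressed sequence index.

## B Preliminary lemmas for Sec. 4.1

**Lemma B.1.** *For $m\leqslant N\leqslant\infty$ we have $V(\mathcal G_N)=1-R_N/2$.*

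*Proof.* With probability $b_N$, the $n$ selected pool indices are distinct. Given this event, $X$ is distributed as $(\bar Y+W_i-\bar W)_{i\leqslant n}$. Its centered version $(X_i-\bar X)_i$ has the same law as for a real sample and is independent of $(\bar X,A)$. Moreover, $\bar X-\bar A\sim\mathcal N(0,\sigma_NI)$. The same facts hold for $N=\infty$. For a real sample, $\bar X-\bar A\sim\mathcal N(0,\nu I)$.

The law of $A$ is the same under both hypotheses, and its centered version is independent of both means. The vectors $\bar A$ and $\bar X-\bar A$ are jointly Gaussian, with correlations $O(\tau^{-1/2})$. Their joint law is therefore within $o(1)$ of the product of its marginals in total variation.

Let $p_v$ be the density of $\mathcal N(0,vI)$. It follows that the two error probabilities of any authenticator sum to at least

$$\int\min(p_\nu,\,b_Np_{\sigma_N})-o(1)=R_N-o(1).$$

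The sum $R_N$ is attained by rejecting samples with repeated points and applying the minimizing threshold of Eq. 4.1 to $\|\bar X-\bar A\|^2$. □

Call $\mathcal D$ *invariant* if it depends only on $(X_i-\bar A)_{i\leqslant n}$. Let $e_0(\mathcal D)$ be its probability of rejecting a real sample. Let $e_1(\mathcal D,P)$ be its probability of accepting

$$X_i-\bar A=U_i+Z,\qquad U_i\overset{iid}\sim P,\qquad Z\sim\mathcal N(0,sI)\text{ independent of }U.\tag{B.1}$$

Define

$$R=\inf_{\mathcal D\text{ invariant}}\Big[e_0(\mathcal D)+\sup_Pe_1(\mathcal D,P)\Big].$$

Then $R\leqslant1$. Also, $R$ is nonincreasing in $d$, because the authenticator may ignore coordinates.

**Lemma B.2.** *Let $\mathcal D$ be invariant. Any IID attacker is accepted with probability $\mathbb E\,e_1(\mathcal D,\tilde P)+o(1)$ as $\tau\to\infty$, where $\tilde P$ is a translate of its random model and the error is uniform over attackers. Consequently, $V_{\rm iid}\geqslant1-R/2$.*

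*Proof.* Put $\hat\theta=m\bar Y/(m+1/\tau)$ and $s_\tau=1/k+1/(m+1/\tau)$. Given $Y$ and all the attacker's randomness, $\hat\theta-\bar A\sim\mathcal N(0,s_\tau I)$. Taking $U_i=X_i-\hat\theta$ gives Eq. B.1 with $s_\tau$ in place of $s$. Finally, $\mathcal N(0,s_\tau I)\to\mathcal N(0,sI)$ in total variation. □

## C Proof for Sec. 4.2

*Proof of Theorem 4.3.* The upper bound is Lemma B.1 with $N=m$. For the lower bound it suffices to show $R\leqslant b_m+O(n^2e^{-c_2d/m^4})$. This is trivial for $n=1$, so assume $n\geqslant2$.

Set $\epsilon=1/(50m^2)$. Accept if and only if

$$\Big|\frac1d\langle X_i-\bar A,X_j-\bar A\rangle-\delta_{ij}-\frac1k\Big|\leqslant\epsilon\qquad\text{for all }i,j.$$

For a real sample, each expression inside the absolute value is an average of $d$ centered IID variables with bounded subexponential norm. Bernstein's inequality gives $e_0=O(n^2e^{-cd\epsilon^2})$ for an absolute constant $c>0$.

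Now consider Eq. B.1. Given $U$, except with probability $O(ne^{-cd\epsilon^2})$, we have

$$\big|\|Z\|^2/d-s\big|\leqslant\epsilon,\qquad |\langle U_i,Z\rangle|\leqslant\epsilon\|U_i\|\sqrt d\quad\text{for all }i.$$

If these inequalities hold and the sample is accepted, then $\|U_i\|\leqslant\|U_i+Z\|+\|Z\|\leqslant4\sqrt d$. Expanding the inner products gives

$$\Big|\frac1d\langle U_i,U_j\rangle-\delta_{ij}+\frac1m\Big|\leqslant10\epsilon\qquad\text{for all }i,j.\tag{C.1}$$

No $m+1$ vectors satisfy Eq. C.1, since their sum would obey

$$\frac1d\Big\|\sum_{i=1}^{m+1}U_i\Big\|^2\leqslant-\frac{m+1}m+10\epsilon(m+1)^2<0.$$

Draw $M$ points from $P$, and join two indices if the corresponding pair satisfies Eq. C.1, including its two diagonal conditions. This graph has no $(m+1)$-clique. By Zykov (1949), among such graphs the balanced complete $m$-partite graph has the most $n$-cliques. Its fraction of $n$-subsets that are cliques tends to $b_m$ as $M\to\infty$. Taking expectations, $n$ IID points satisfy Eq. C.1 with probability at most $b_m$. Hence $e_1\leqslant b_m+O(ne^{-cd\epsilon^2})$ for every $P$. □

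## D Additional theorems and proofs for Sec. 4.3

### D.1 Notation and definitions

In this section we assume $d\to\infty$ and Eq. 4.3, with $\mu\in(0,\infty)$ and $\lambda\in(0,\infty]$. When $\lambda<\infty$, Eq. 4.3 already implies $\sqrt d=\Omega(n)$. We have $1/n\leqslant\sigma\leqslant3$, $\sigma/\nu\to1$, and

$$\frac{\sqrt{2d}}{n^2\sigma}\to\kappa:=\frac\mu\lambda\in[0,\infty).\tag{D.1}$$

Set

$$\ell=\log^2n,\qquad L=\ell^2,\qquad K=\min(\ell,d^{1/4}),\qquad \eta=(1/n+1/d)^{1/3}.$$

Define the statistic $S$ and the $n\times n$ matrix $C=(c_{ij})$ by

$$S=\frac{\|\bar X-\bar A\|^2-\sigma d}{\sigma\sqrt{2d}},\qquad c_{ij}=\frac{\langle X_i-\bar X,X_j-\bar X\rangle-d(\delta_{ij}-1/n)}{\sqrt d}.$$

The rows of $C$ sum to zero.

**Definition D.1.** *For fixed $w\in\mathbb R$, the invariant authenticator $\mathcal D_w$ accepts if and only if all of the following hold:*

1. $\max_{i,j}|c_{ij}|\leqslant\ell$.
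2. *Each of* $|\operatorname{tr}C|/n$, $|\operatorname{tr}(C^2)/n^2-1|$ *and* $\operatorname{tr}(C^4)/n^4$ *is at most* $\eta$.
3. $\max_i|\langle X_i-\bar X,\bar X-\bar A\rangle|\leqslant\ell\sqrt{d\sigma}$.
4. $-K/2\leqslant S\leqslant w$.

For $y,y'\in\mathbb R^d$ let $g(y,y')=\langle y,y'\rangle/\sqrt d$. We say that $y,y'$ *collide* if $|g(y,y')|>L$, and we put $h=g\,\mathbf 1[|g|\leqslant L]$. The *degree* $\deg_P(y)$ is the probability that $y$ collides with a draw from $P$.

### D.2 Technical lemmas

**Lemma D.2.** $e_0(\mathcal D_w)\to\Phi(-w-\mu)$.

*Proof.* For a real sample, $\|\bar X-\bar A\|^2\sim\nu\chi_d^2$, so $S\Rightarrow\mathcal N(-\mu,1)$. It remains to show that checks 1–3 pass with probability tending to one.

Let $\Gamma_{ij}=(\langle X_i-\theta,X_j-\theta\rangle-d\delta_{ij})/\sqrt d$. Then $C=\Pi\Gamma\Pi$, where $\Pi=I-\mathbf 1\mathbf 1^T/n$. Thus $\max|c_{ij}|\leqslant4\max|\Gamma_{ij}|$. By Bernstein's inequality, check 1 fails with probability $O(n^2e^{-c\ell})$.

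By rotation invariance, the traces of powers of $C$ have the same law as those of an $(n-1)\times(n-1)$ version of $\Gamma$. Its entries are centered and have uniformly bounded fourth moments. Entries with disjoint indices are independent. Furthermore,

$$\mathbb E\Gamma_{12}^2=1,\qquad \mathbb E\,\Gamma_{12}\Gamma_{23}\Gamma_{34}\Gamma_{41}=1/d.$$

So the first two quantities in check 2 have second moments $O(1/n)$. The third is nonnegative with mean $O(1/n+1/d)$. Markov's inequality handles all three.

Finally, $\bar X-\bar A$ is independent of the centered sample. Under check 1, $\|X_i-\bar X\|^2\leqslant2\ell d$. Check 3 therefore fails with conditional probability at most $2ne^{-\ell/4}$. □

**Lemma D.3.** *Suppose that two draws from $P$ collide with probability $p>0$, and that degrees are at most $\Delta$ almost surely. Then $n'$ IID draws have no collision with probability at most $(1+2n'\Delta)/\big(\binom{n'}2p\big)$.*

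*Proof.* The number of colliding pairs has mean $\binom{n'}2p$. Two pairs sharing an index both collide with probability $\mathbb E\deg_P^2\leqslant\Delta p$. Its variance is therefore at most $\binom{n'}2p(1+2n'\Delta)$. Apply Chebyshev's inequality. □

### D.3 The bound for an arbitrary model

**Theorem D.4.** *For every fixed $w$,*

$$\limsup\ \sup_Pe_1(\mathcal D_w,P)\ \leqslant\ \max_{x\geqslant0}\ e^{-x}\Phi(w+\kappa x).\tag{D.2}$$

*Suppose also that $\lambda<\infty$ and that the maximum is attained only at $x^*>0$. If $e_1(\mathcal D_w,P)$ converges to this maximum along a sequence of models, then for every $\epsilon>0$,*

$$\liminf\ P^{\otimes n}\Big[\min_{i\ne j}\|U_i-U_j\|^2\leqslant\epsilon d\Big]\geqslant1-e^{-x^*}.\tag{D.3}$$

*Proof.* It suffices to consider a sequence of models with $e_1(\mathcal D_w,P)$ bounded away from zero, and to prove the claims along a further subsequence. We may assume $1/(n\sigma)\to\rho\in[0,1]$. We may also assume that either $\sigma\leqslant n^{-1/2}$ throughout or $\sigma>n^{-1/2}$ throughout.

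**Step 1: Integrating out $Z$.** Define

$$q=\frac{\|\bar U\|^2-d/n}{\sigma\sqrt{2d}},\qquad a_i=\frac{\langle U_i-\bar U,\bar U\rangle}{\sqrt d}.$$

Then $S=q+\zeta$, where

$$\zeta=\frac{2\langle\bar U,Z\rangle+\|Z\|^2-sd}{\sigma\sqrt{2d}}.$$

Given $U$, the variable $\zeta$ has mean zero and variance

$$1-\frac1{(n\sigma)^2}+\frac{2\sqrt2\,s\,q}{\sigma\sqrt d}.$$

If $|q|>K$, acceptance requires $|\zeta|\geqslant|q|/2$ once $K>2|w|$. By Chebyshev's inequality this has conditional probability $o(1)$, uniformly in $U$.

If $|q|\leqslant K$, rotate $\bar U$ onto the first axis. Then $\zeta$ is the sum of a Gaussian term, an independent scaled and centered $\chi^2_{d-1}$ term, and a term of variance at most $1/d$. Since $K=o(\sqrt d)$, its conditional law tends to $\mathcal N(0,1-\rho^2)$ in the bounded Lipschitz metric, uniformly over these $U$.

Checks 1 and 2 depend only on $U$. Let $F$ be the event that they hold, that $|q|\leqslant K$, and that $\max_i|a_i|\leqslant2\ell\sqrt\sigma$. Under check 1, with conditional probability at least $1-2ne^{-\ell/4}$, all $|\langle U_i-\bar U,Z\rangle|$ are at most $\ell\sqrt{d\sigma}$. Check 3 then implies the bound on the $a_i$. Thus acceptance outside $F$ has probability $o(1)$, and $P^{\otimes n}(F)$ is bounded away from zero.

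Fix $\delta>0$ and a Lipschitz function $\psi$ with $\mathbf 1_{(-\infty,w]}\leqslant\psi\leqslant\mathbf 1_{(-\infty,w+\delta]}$. For a standard normal $G$, put $f(z)=\mathbb E\psi(z+\sqrt{1-\rho^2}\,G)$. We have shown that

$$e_1(\mathcal D_w,P)\leqslant\mathbb E[\mathbf 1_Ff(q)]+o(1).\tag{D.4}$$

**Step 2: Removing points of high degree.** Expanding around $\bar U$ gives

$$g(U_i,U_j)=\sqrt d\,\delta_{ij}+c_{ij}+a_i+a_j+\sqrt2\,\sigma q.\tag{D.5}$$

For large $n$, the event $F$ therefore implies that no two sample points collide and that $g(U_i,U_i)\leqslant\sqrt d+L$ for all $i$. Let

$$B=\{y:\ g(y,y)\leqslant\sqrt d+L,\ \deg_P(y)\leqslant L/n\}.$$

A union bound gives $P^{\otimes n}(F\setminus B^n)\leqslant n(1-L/n)^{n-1}\to0$. We may thus assume $P(B)^n\to\pi\in(0,1]$, and in particular $P(B)\to1$. For $P_1=P(\cdot\mid B)$,

$$\mathbb E_P[\mathbf 1_Ff(q)]=\pi\,\mathbb E_{P_1}[\mathbf 1_Ff(q)]+o(1).\tag{D.6}$$

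The probability of $F$ remains bounded away from zero under $P_1$, and degrees under $P_1$ are at most $2L/n$. By Lemma D.3, its collision probability is $O(L/n^2)$.

Call $y$ *light* if $\deg_{P_1}(y)\leqslant n^{-5/4}$. The other points have mass $O(Ln^{-3/4})$ by Markov's inequality. Let $P_2$ be $P_1$ conditioned on the light points. Its degrees are at most

$$\Delta:=2n^{-5/4}.$$

In a sample from $P_1$, let $J$ be the set of indices of light points, and write $n'=|J|=n-r$. With probability $1-o(1)$ we have $r\leqslant n^{1/3}$. Given $J$, the points indexed by $J$ are IID from $P_2$.

We claim that these points determine $q$ up to $o(1)$. Define

$$T=\frac1{\sqrt2\,\sigma\,n'(n'-1)}\sum_{i\ne j\in J}h(U_i,U_j).$$

On $F$ we may replace $h$ by $g$. Since the rows of $C$ sum to zero and $\sum_ia_i=0$,

$$\Big|\sum_{i,j\in J}c_{ij}\Big|=\Big|\sum_{i,j\notin J}c_{ij}\Big|\leqslant r^2\ell,\qquad \Big|\sum_{i\in J}c_{ii}\Big|\leqslant\eta n+r\ell,\qquad \Big|\sum_{i\in J}a_i\Big|\leqslant2r\ell\sqrt\sigma .$$

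Using Eq. D.5 and $\sigma\geqslant1/n$, on $F\cap\{r\leqslant n^{1/3}\}$ we obtain

$$|T-q|=O\Big(\frac{r^2\ell}n+\eta+\frac{r\ell}{\sqrt n}\Big)=o(1).$$

Let $N_c$ count the colliding pairs among $n'$ draws from $P_2$. Eqs. D.4 and D.6 now give

$$e_1(\mathcal D_w,P)\leqslant\pi\max_{n-n^{1/3}\leqslant n'\leqslant n}\mathbb E_{P_2^{\otimes n'}}\big[\mathbf 1[N_c=0]\,f(T)\big]+o(1).\tag{D.7}$$

**Step 3: What the checks imply about $P_2$.** From here on, expectations are under $P_2$. Let $p$ be its collision probability. For some $n'$ in the range of Eq. D.7, the event $N_c=0$ has probability bounded away from zero. Since $n\Delta\to0$, Lemma D.3 yields $p=O(n^{-2})$. We may assume

$$n^2p/2\to x\in[0,\infty).$$

Let $\|h\|_{\rm op}$ be the norm of the integral operator with kernel $h$ on $L^2(P_2)$. We claim that

$$\sigma\leqslant n^{-1/2}\quad\Longrightarrow\quad\mathbb Eh^2\to1\ \text{ and }\ \|h\|_{\rm op}\to0.\tag{D.8}$$

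Indeed, in this case Eq. D.5 gives $h_{ij}:=h(U_i,U_j)=c_{ij}+O(\ell n^{-1/4})$ on $F$, for $i\ne j$. When $r\leqslant n^{1/3}$, only an $O(n^{-2/3})$ fraction of index pairs or quadruples have a repeated index or an index outside $J$. By checks 1 and 2, the averages of $h_{ij}^2$ and $h_{i_1i_2}h_{i_2i_3}h_{i_3i_4}h_{i_4i_1}$ over distinct indices in $J$ are therefore $1+o(1)$ and $o(1)$, respectively.

For some $n'$ in our range, these two estimates hold with $P_2^{\otimes n'}$-probability bounded away from zero. Both averages have variance $O(L^8/n)=o(1)$, because $|h|\leqslant L$ and terms with disjoint indices are independent. Their expectations must therefore tend to $1$ and $0$. The second expectation is the sum of the fourth powers of the eigenvalues of $h$. This proves Eq. D.8.

If instead $\sigma>n^{-1/2}$, then $\|h\|_{\rm op}\leqslant L=o(n\sigma)$. Thus in both cases, using Eq. D.1,

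$$\|h\|_{\rm op}=o(n\sigma),\qquad \sqrt d+L=O(n^2\sigma).\tag{D.9}$$

**Step 4: The law of $T$.** Let $n'$ be any sequence in the range of Eq. D.7. Let $v$ be the mean of $P_2$ and put $M=\|v\|^2/(\sigma\sqrt d)\geqslant0$. Independence gives $\mathbb Eg(U_1,U_2)=\|v\|^2/\sqrt d$. Writing $I_{12}$ for the indicator that $U_1,U_2$ collide,

$$\mathbb ET=\frac M{\sqrt2}-\frac{\mathbb E[g(U_1,U_2)I_{12}]}{\sqrt2\,\sigma}.\tag{D.10}$$

By Cauchy–Schwarz, $|g|\leqslant\sqrt d+L$ on $B\times B$. The last term of Eq. D.10 therefore has absolute value at most

$$\frac{p(\sqrt d+L)}{\sqrt2\,\sigma}=\kappa x+o(1).\tag{D.11}$$

Next let $h_1(y)=\mathbb Eh(y,U_1)$. For $y\in B$,

$$\big|h_1(y)-\langle y,v\rangle/\sqrt d\,\big|\leqslant(\sqrt d+L)\deg_{P_2}(y).$$

The matrix $\mathbb E[U_1U_1^T]/\sqrt d$ has the same nonzero eigenvalues as the integral operator with kernel $g$. By the Schur test applied to $g-h$, its norm is at most $\|h\|_{\rm op}+(\sqrt d+L)\Delta=o(n\sigma)$. Together with Eq. D.9 this gives

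$$\mathbb Eh_1^2\leqslant2M\sigma\cdot o(n\sigma)+2(\sqrt d+L)^2\Delta p=o\big(n\sigma^2(1+M)\big).\tag{D.12}$$

Put $\tilde h(y,y')=h(y,y')-h_1(y)-h_1(y')+\mathbb Eh$. Then

$$T-\mathbb ET=\frac{\sqrt2}{\sigma n'}\sum_i\big(h_1(U_i)-\mathbb Eh\big)+\frac{\sqrt2}{\sigma n'(n'-1)}\sum_{i<j}\tilde h(U_i,U_j).$$

The first term has variance $o(1+M)$ by Eq. D.12. We show that the second tends in law to $\mathcal N(0,\rho^2)$. If $\sigma>n^{-1/2}$, then $\rho=0$ and its variance is $O(L^2/n)$.

Otherwise we use Theorem 1 of Hall (1984). For symmetric kernels $\tilde h$ with zero conditional means, it states that $\sum_{i<j}\tilde h(U_i,U_j)$ is asymptotically centered normal with variance $n'^2\mathbb E\tilde h^2/2$, provided

$$\frac{\mathbb E\,\gamma(U_1,U_2)^2+\mathbb E\tilde h^4/n'}{(\mathbb E\tilde h^2)^2}\to0,\qquad \gamma(y,y')=\mathbb E\big[\tilde h(y,U_1)\tilde h(y',U_1)\big].$$

The theorem allows the kernel to vary with $n'$, so it also covers a varying law, by writing the $U_i$ as functions of uniform variables. Here $(\mathbb Eh)^2\leqslant\mathbb Eh_1^2\leqslant\|h\|_{\rm op}^2\to0$, so $\mathbb E\tilde h^2\to1$. The operator $\tilde h$ is the compression of $h$ to the functions of mean zero, so $\mathbb E\gamma^2\leqslant\|h\|_{\rm op}^2\,\mathbb E\tilde h^2\to0$. Finally, $|\tilde h|\leqslant4L$. Hall's condition holds, and the limit is $\mathcal N(0,\rho^2)$.

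If $M\to\infty$ along a subsequence, then $T\to+\infty$ in probability. Eq. D.7 would give $e_1\to0$, contrary to assumption. So $M$ is bounded. By Eqs. D.10 and D.11 we may assume

$$\mathbb ET\to\xi\geqslant-\kappa x,\qquad T\Rightarrow\mathcal N(\xi,\rho^2).\tag{D.13}$$

The numbers $\pi,x,\xi$ do not depend on $n'$ or $\psi$.

**Step 5: Decoupling collisions from $T$.** Let $x'=\binom{n'}2p$. Define $\omega(0)=0$ and $\omega(i+1)=\int_0^1z^ie^{-x'z}dz\in[0,1]$. Integration by parts gives

$$x'\omega(i+1)-i\omega(i)=\mathbf 1[i=0]-e^{-x'}.$$

By symmetry among the pairs,

$$\mathbb E\big[(\mathbf 1[N_c=0]-e^{-x'})f(T)\big]=\binom{n'}2\Big(p\,\mathbb E[\omega(N_c+1)f(T)]-\mathbb E[I_{12}\,\omega(N_c)f(T)]\Big).\tag{D.14}$$

Obtain $N_c^\circ$ and $T^\circ$ by deleting all terms that involve index $1$ or $2$. These variables are independent of $I_{12}$. We show that both terms in the parentheses equal $p\,\mathbb E[\omega(N_c^\circ+1)f(T^\circ)]+o(n^{-2})$.

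For the collision counts, the degree bound gives

$$\Pr[N_c\ne N_c^\circ]\leqslant2n\Delta=o(1),\qquad \Pr[I_{12}=1,\ N_c\ne N_c^\circ+1]\leqslant2n\Delta p=o(n^{-2}).$$

For the statistic, the deleted terms are $h(U_1,U_2)$ and two sums of conditionally independent variables. Hence

$$\mathbb E[(T-T^\circ)^2\mid U_1,U_2]=O\Big(\frac{h_1(U_1)^2+h_1(U_2)^2}{\sigma^2n^2}+\frac{L^2}{\sigma^2n^3}\Big).$$

Since $\mathbb E[I_{12}h_1(U_1)^2]\leqslant\Delta\,\mathbb Eh_1^2$, Eq. D.12 yields

$$\mathbb E(T-T^\circ)^2=o(1),\qquad \mathbb E[I_{12}(T-T^\circ)^2]=O\Big(\frac\Delta n+\frac{pL^2}n\Big)=o(n^{-2}).$$

Cauchy–Schwarz now gives $\mathbb E[I_{12}|T-T^\circ|]=o(n^{-2})$. As $f$ is bounded and Lipschitz, the right side of Eq. D.14 is $o(1)$. The same calculation with $f\equiv1$ shows that $\Pr[N_c=0]\to e^{-x}$.

Combining this with Eqs. D.7 and D.13 gives $\limsup e_1\leqslant\pi e^{-x}\,\mathbb E\psi(\xi+G)$. Letting $\delta\to0$,

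$$\limsup e_1(\mathcal D_w,P)\leqslant\pi e^{-x}\Phi(w-\xi)\leqslant e^{-x}\Phi(w+\kappa x).\tag{D.15}$$

This proves Eq. D.2.

**Step 6: The case of equality.** Under the additional hypotheses, Eq. D.15 forces $\pi=1$, $x=x^*$ and $\xi=-\kappa x^*<0$. Since $M\geqslant0$, Eqs. D.10 and D.11 imply

$$\mathbb E[g(U_1,U_2)\mid I_{12}=1]\geqslant(1-o(1))\sqrt d .$$

Here $\lambda<\infty$, so $L=o(\sqrt d)$ and points of $B$ have squared norm at most $(1+o(1))d$. It follows that

$$\mathbb E\big[\|U_1-U_2\|^2\mid I_{12}=1\big]=o(d).$$

The expected number of colliding pairs at squared distance greater than $\epsilon d$ is therefore $o(1)$. By Step 5, a collision occurs with probability tending to $1-e^{-x^*}$. Both statements hold uniformly over our range of $n'$. Finally, $\pi=1$ means that $P^{\otimes n}$ and $P_1^{\otimes n}$ differ by $o(1)$ in total variation. Applying the two statements to the light points proves Eq. D.3. □

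### D.4 Proof of Theorem 4.4

Define

$$\mathcal R(w,x)=\Phi(-w-\mu)+e^{-x}\Phi(w+\kappa x).$$

Lemma D.2 and Theorem D.4 give

$$\limsup R\leqslant\inf_w\max_{x\geqslant0}\mathcal R(w,x).\tag{D.16}$$

**Lemma D.5.** *For $\lambda<\infty$, put $x^*=\alpha^*\lambda$ and $w^*=u^*-\alpha^*\mu$. For $\lambda=\infty$, put $\alpha^*=x^*=0$ and $w^*=-\mu/2$. Then $w^*$ minimizes $\mathcal R(\cdot,x^*)$, and $x^*$ is the unique maximizer of $\mathcal R(w^*,\cdot)$ on $[0,\infty)$. With $N=\lceil m/\alpha^*\rceil$, both $R$ and $R_N$ converge to $\mathcal R(w^*,x^*)<1$.*

*Proof.* The saddle point claim is immediate if $\lambda=\infty$, since then $\kappa=0$. Suppose $\lambda<\infty$. For $\alpha\in[0,1)$,

$$\partial_w\mathcal R(w,\alpha\lambda)=-\phi(w+\mu)+e^{-\alpha\lambda}\phi(w+\alpha\mu).$$

This changes sign once, from negative to positive, at $w=u(\alpha)-\alpha\mu$.

The function $x\mapsto-x+\log\Phi(w^*+\kappa x)$ is strictly concave. Its derivative at $x^*$ is $-1+\kappa\phi(u^*)/\Phi(u^*)$. As $\alpha$ increases from $0$ to $1$, $u(\alpha)$ increases from $-\mu/2$ to $\infty$. Thus $\mu\phi(u(\alpha))/\Phi(u(\alpha))$ decreases strictly from $\lambda_c(\mu)$ to $0$, and $\alpha^*$ is well defined. The derivative at $x^*$ is zero if $\lambda<\lambda_c(\mu)$, and is nonpositive with $x^*=0$ otherwise. This proves the saddle point claim.

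For the stated $N$ we have $b_N\to e^{-x^*}$ and

$$\frac{\sigma_N\chi_d^2-\sigma d}{\sigma\sqrt{2d}}\Rightarrow\mathcal N(-\alpha^*\mu,1).$$

Convergence of distribution functions to a continuous limit is uniform, so Eq. 4.1 gives $R_N\to\min_w\mathcal R(w,x^*)=\mathcal R(w^*,x^*)$. Lemmas B.1 and B.2 imply $R_N\leqslant R$, and Eq. D.16 gives the matching upper bound. The limit is at most $e^{-x^*}<1$ if $x^*>0$, and equals $2\Phi(-\mu/2)<1$ otherwise. □

*Proof of Theorem 4.4.* Part (a) follows from Lemmas B.1, B.2 and D.5.

For (b), we have $R_\infty\to\min_w\mathcal R(w,0)$ and $R_m\to e^{-\lambda}$. If $x^*=0$, ML is optimal by (a). If $x^*>0$, uniqueness of the maximizer gives $\mathcal R(w^*,x^*)>\mathcal R(w^*,0)\geqslant\lim R_\infty$. In either case $x^*<\lambda$, so $\mathcal R(w^*,x^*)>\mathcal R(w^*,\lambda)\geqslant e^{-\lambda}$.

For (c), let $\beta=e^{-x^*}\Phi(u^*)$ and play $\mathcal D_{w^*}$ against an asymptotically optimal attacker. Lemmas B.2 and D.2 show that $\mathbb E\,e_1(\mathcal D_{w^*},\tilde P)\geqslant\beta-o(1)$ for all sufficiently large $\tau$, where the required $\tau$ may depend on the sequence index. By Theorem D.4, $e_1(\mathcal D_{w^*},P)\leqslant\beta+o(1)$ uniformly in $P$.

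Hence there is a sequence $\delta_n\to0$ such that $e_1(\mathcal D_{w^*},\tilde P)\geqslant\beta-\delta_n$ with probability $1-o(1)$. Eq. D.3 holds for every sequence of models satisfying this inequality, and therefore uniformly over such models. Translation preserves distances, so averaging over $\tilde P$ proves (c). □

## E Proofs of Theorem 4.1 and Corollary 4.2

**Lemma E.1.** *If $d$ is fixed and $n\to\infty$, then $R\leqslant R_\infty+o(1)$, uniformly in $m$ and $k$.*

*Proof.* Let $F$ be the event that the sample has diameter at most $\ell=\log^2n$ and that its empirical covariance is within $n^{-1/3}$ of $I$ in operator norm. Accept if $F$ holds and $\|\bar X-\bar A\|^2\leqslant t_\infty$. A real sample satisfies $F$ with probability $1-o(1)$, so $e_0=1-\Psi_d(t_\infty/\nu)+o(1)$.

To bound $e_1$, it suffices to consider models for which $P^{\otimes n}(F)\geqslant c>0$. Conditioning on $U_1$ shows that some ball of radius $\ell$ has mass at least $c^{1/(n-1)}\to1$. Let $B$ be the concentric ball of radius $2\ell$. Then $P^{\otimes n}(F\setminus B^n)=o(1)$. Replacing $P$ by $P(\cdot\mid B)$ therefore decreases neither $e_1$ nor the probability of $F$ by more than $o(1)$.

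After this replacement, the empirical covariance differs from $\operatorname{Cov}(P)$ by $O(\ell^2/\sqrt n)$ in root mean square. Hence $\operatorname{Cov}(P)\to I$. Let $v$ be the mean of $P$. Since $\ell=o(\sqrt n)$, Lindeberg's theorem gives $\sqrt n(\bar U-v)\Rightarrow\mathcal N(0,I)$, and so

$$(\bar U-v+Z)/\sqrt\sigma\Rightarrow\mathcal N(0,I).$$

Weak convergence to a nondegenerate Gaussian is uniform over convex sets (Ranga Rao, 1962). Among balls of a given radius, the centered one has the largest standard Gaussian measure (Anderson, 1955). Thus $e_1\leqslant\Psi_d(t_\infty/\sigma)+o(1)$. □

*Proof of Theorem 4.1.* By Lemmas B.1 and B.2, it suffices to prove $R\leqslant\sup_NR_N+o(1)$ along every sequence with $\max(m,n,d)\to\infty$. Pass to a subsequence on which each of $m,n,d$ is constant or tends to infinity. We may also assume that $n^2/(2m)\to\lambda$ and $\sqrt{d/2}/(m\nu)\to\mu$ in $[0,\infty]$.

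The Kullback–Leibler divergence of $\mathcal N(0,\sigma I)$ from $\mathcal N(0,\nu I)$ is at most $d/(4m^2\nu^2)$. The Pinsker and Bretagnolle–Huber inequalities therefore give

$$\liminf R_\infty\geqslant\max\big\{1-\mu/2,\ \tfrac12e^{-\mu^2/2}\big\}.\tag{E.1}$$

If $\lambda=0$ then $R_m\to1$, and if $\mu=0$ then $R_\infty\to1$. In either case we are done, since $R\leqslant1$. Assume $\lambda,\mu>0$. Four cases remain.

*Case 1: $n$ is constant.* Then $m$ is constant and $d\to\infty$. Sec. C gives $R\leqslant R_m+o(1)$.

*Case 2: $n\to\infty$ and $d$ is constant.* Apply Lemma E.1.

*Case 3: $n,d\to\infty$ and $\mu<\infty$.* Apply Lemma D.5.

*Case 4: $n,d\to\infty$ and $\mu=\infty$.* We show that $\limsup R\leqslant e^{-\lambda}=\lim R_m$, by ignoring coordinates. We may assume that $m\nu$ is bounded or tends to infinity.

If $m\nu$ is bounded, then $\sigma/\nu=1+1/(m\nu)$ is bounded away from $1$. In a fixed dimension $d'$, Lemma E.1 bounds $R$ by the corresponding $R_\infty+o(1)$. That value of $R_\infty$ tends to zero as $d'\to\infty$, uniformly along our sequence. Hence $R\to0$.

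If $m\nu\to\infty$, fix $\mu'\in(0,\infty)$ and keep $d'=\lceil2\mu'^2m^2\nu^2\rceil$ coordinates. Then $d'\to\infty$, and eventually $d'\leqslant d$. Apply Eq. D.16 with parameter $\mu'$ and $w=-(1-\epsilon)\mu'$, where $0<\epsilon<1/2$. Splitting the maximum at $x=(1-2\epsilon)\lambda$ gives

$$\limsup R\leqslant2\Phi(-\epsilon\mu')+e^{-(1-2\epsilon)\lambda}.$$

Let $\mu'\to\infty$ and then $\epsilon\to0$. □

*Proof of Corollary 4.2.* Up to absolute constant factors, $\Lambda$ is the minimum of $n^2/(2m)$ and $\sqrt{d/2}/(m\nu)$. Pass to a subsequence as above. Since $m\to\infty$, we have $R_m\to e^{-\lambda}$. Together with Eq. E.1, this shows that $V_{\rm iid}\to1/2$ if $\min(\lambda,\mu)=0$, and that $\limsup V_{\rm iid}<1$ if $\min(\lambda,\mu)<\infty$.

Conversely, suppose $\lambda,\mu>0$. Then $n\to\infty$, so one of Cases 2–4 applies. In Case 2, $\sigma/\nu\to1+\mu\sqrt{2/d}$, so $\lim R_\infty<1$, and this limit is zero when $\mu=\infty$. In Case 3, $\lim R<1$ by Lemma D.5. In Case 4, $\limsup R\leqslant e^{-\lambda}$. Thus $\liminf V_{\rm iid}>1/2$ in every case, and $V_{\rm iid}\to1$ when $\lambda=\mu=\infty$. □
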